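# A short proof of strong consistency for identifiable models of self-selected interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** Angelov and Ekström (2017) proposed a nonparametric maximum likelihood estimator for surveys in which respondents first choose an interval and may then narrow it down. We prove its strong consistency in a few lines, using only the strong law of large numbers and the inequality log t ≤ t − 1. We assume that the model is identifiable and that the interval selection probabilities are known or estimated strongly consistently. When all cells of the grid have positive mass, as in the original paper, identifiability is also necessary, so the proof covers every case in which the conclusion of the original theorem is true. An example shows that the hypothesis originally stated is not sufficient by itself. We verify identifiability for designs in which every interior split point can be used in an answered question.

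**Keywords** Informative interval censoring · Self-selected intervals · Approximate maximum likelihood · Strong consistency · Identifiability

## 1 Introduction

A person who cannot recall last month's grocery bill can usually name a range that contains it. If the person chooses the range, its position may depend on the unknown amount, and the censoring is then informative. Methods designed for noninformative censoring, such as that of Turnbull (1976), can be biased for such data.

Belyaev and Kriström (2012, 2015) addressed this difficulty with a follow-up question that locates the value within the chosen range. Angelov and Ekström (2017), henceforth AE, limited this question to two or three alternatives. Their main result (Theorem 1) states that every approximate maximum likelihood estimator is strongly consistent if the selection probabilities are known and $\gamma_2>0$, where $\gamma_2$ is the probability that an answer ends in a single cell of the grid. Their proof separates the likelihood into three parts, applies two information inequalities quoted from Rao (1973) to each part, and passes to the limit in the frequencies within each part. A parametric version of the problem was studied by Angelov and Ekström (2019).

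Several general approaches are also available. Consistency on finite sample spaces is classical (Rao 1973, Sect. 5e; Brøns and Keiding 1971). Wald (1949) used finite coverings of the parameter space. His method was extended to nonidentifiable models by Redner (1981) and adapted to mixtures by Pfanzagl (1988); see Chen (2017) for streamlined proofs. Closest to our argument is that of van de Geer (1993), who bounded the Hellinger distance by an empirical process and applied a uniform law of large numbers. We borrow from that approach the use of square roots of likelihood ratios.

In this paper, we observe that the sample of fitted likelihood ratios has a lower bound on its geometric mean and an upper bound on its arithmetic mean, both immediate and both tending to one. This forces every ratio to tend to one. The argument needs no auxiliary information inequality, compactness argument or uniform law of large numbers, and it does not distinguish between types of answers.

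The statement in AE needs one correction: with $\gamma_2>0$ as the only condition on the design, it is false. We prove its conclusion under identifiability, which in their setting is necessary and sufficient. This includes all cases in which their proof is valid, as well as the designs of their simulation study.

Sections 2 and 3 recall the sampling scheme and the model. The consistency results are stated in Sect. 4, the condition $\gamma_2>0$ is examined in Sect. 5, and Sect. 6 contains final comments. All proofs are in the Appendix.

## 2 Sampling scheme

A pilot stage supplies a grid $d_0<\dots<d_k$, which is thereafter regarded as fixed. We call $\mathbf v_j=(d_{j-1},d_j]$, $j=1,\dots,k$, the *cells*. Let $\mathbf u_1,\dots,\mathbf u_m$ be all the intervals $(d_l,d_r]$ with $l<r$, and put $\mathcal J_h=\{j:\mathbf v_j\subseteq\mathbf u_h\}$.

In the main stage, each of $n$ respondents states an interval $\mathbf u_h$ containing his or her value (Qu1). Unless $\mathbf u_h$ is a cell, it is split at randomly chosen grid points, and the respondent either indicates the piece containing the value or declines to reply (Qu2). AE use two or three pieces, but the number of pieces will play no role here.

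We record an answer as a pair $a=(h,s)$, where $\mathbf u_h$ is the first and $\mathbf u_s$ the last interval stated. Thus $s=h$ if Qu2 is declined or not asked. In the terminology of AE, an answer is of type 1 if Qu2 is declined, of type 2 if $\mathbf u_s$ is a cell, and of type 3 otherwise.

## 3 Statistical model

The respondents are independent and identically distributed. Let $X$ be a respondent's value and $H$ the index of the interval stated at Qu1. Write

$$q_j=\mathrm P(X\in\mathbf v_j),\qquad w_{h|j}=\mathrm P(H=h\mid X\in\mathbf v_j),$$

so that $\sum_h w_{h|j}=1$, and $w_{h|j}=0$ for $j\notin\mathcal J_h$. The admissible set for $\mathbf q=(q_1,\dots,q_k)$ is $A=\{\mathbf q: q_j>0,\ \sum_jq_j=1\}$. AE take the true vector $\mathbf q^0$ in $A$. We allow it to lie in the closure $\bar A$ unless stated otherwise.

Let $\Pi$ be the partition of $\mathbf u_H$ offered at Qu2 if the respondent replies, and the trivial partition $\{\mathbf u_H\}$ otherwise. As in the likelihood of AE, the split and the decision to reply carry no information about $X$ once $H$ is known (cf. coarsening at random, Heitjan and Rubin 1991). That is, given $H$, the partition $\Pi$ is independent of $X$ and its law does not involve $\mathbf q$. With $\beta_{hs}=\mathrm P(\mathbf u_s\in\Pi\mid H=h)$, the answer $a=(h,s)$ has probability

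$$P_a(\mathbf q)=\beta_{hs}\sum_{j\in\mathcal J_s}w_{h|j}\,q_j. \tag{1}$$

Formula (1) defines a linear map $P=(P_a)$ on $\mathbb R^k$ with $\sum_aP_a(\mathbf x)=\sum_jx_j$. We call the model *identifiable* if $P$ is injective. Since the coordinates of any vector in the kernel sum to zero, this means exactly that different points of $A$ give different distributions of the answer.

Let $\gamma_2$ be the probability of an answer of type 2, and let $\gamma_{2|j}$ be the same probability given $X\in\mathbf v_j$. We will also use the following condition on an interval $\mathbf u_h$:

(S) Given $H=h$, each grid point in the interior of $\mathbf u_h$ has positive probability of being a split point of $\Pi$.

**Proposition 1** *The model is identifiable in each of the following cases:*

(i) *$\gamma_{2|j}>0$ for all $j$;*

(ii) *condition (S) holds for every $\mathbf u_h$ such that $w_{h|j}>0$ for some $j$.*

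Case (ii) covers the 2-split and 3-split designs with positive split probabilities, as well as the design that offers all cells, provided that each question has a positive probability of a reply. In particular, it covers the designs simulated by AE.

## 4 Estimation

We first treat the probabilities $w_{h|j}$ as known, then replace them by estimators, and finally show how such estimators are obtained.

### 4.1 Estimating the probabilities $q_j$

If $n_a$ respondents give the answer $a$, the likelihood is

$$L(\mathbf q)=\prod_{a:\,n_a>0}P_a(\mathbf q)^{n_a}.$$

Up to a factor free of $\mathbf q$, this is the likelihood in Eq. (1) of AE. An *approximate maximum likelihood estimator* is an estimator $\widetilde{\mathbf q}\in A$ such that, for a fixed $c\in(0,1)$,

$$L(\widetilde{\mathbf q})\ge c\sup_{\mathbf q\in A}L(\mathbf q). \tag{2}$$

By continuity of $L$, this implies $L(\widetilde{\mathbf q})\ge cL(\mathbf q^0)$ for any $\mathbf q^0\in\bar A$.

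**Theorem 1** *Suppose that the probabilities $w_{h|j}$ are known.*

(i) *Every approximate maximum likelihood estimator satisfies $P(\widetilde{\mathbf q})\xrightarrow{\text{a.s.}}P(\mathbf q^0)$ as $n\to\infty$. If the model is identifiable, then $\widetilde{\mathbf q}\xrightarrow{\text{a.s.}}\mathbf q^0$.*

(ii) *If the model is not identifiable and $\mathbf q^0\in A$, then some approximate maximum likelihood estimator is not strongly consistent.*

*Remark 1* In the setting of AE, where $\mathbf q^0\in A$, part (ii) shows that part (i) yields the conclusion of their Theorem 1 whenever that conclusion is true. Their proof uses, in their Eq. (17), that the proportion of type 2 answers ending in $\mathbf v_j$ tends to $q_j^0$. The limit is in fact $\gamma_{2|j}q_j^0/\gamma_2$, so this step implicitly assumes $\gamma_{2|j}=\gamma_2$ for all $j$. Under that assumption, their hypothesis $\gamma_2>0$ gives case (i) of Proposition 1.

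**Corollary 1** *Suppose that the model is identifiable and that the $w_{h|j}$ in the likelihood are replaced by nonnegative, strongly consistent estimators, possibly computed from the same data. Then every approximate maximum likelihood estimator of $\mathbf q$ is strongly consistent.*

### 4.2 Estimating the conditional probabilities $w_{h|j}$

Fix $h$ with $\mathrm P(H=h)>0$, and let $\mathbf p^h$ be the vector of the probabilities $p_{j|h}=\mathrm P(X\in\mathbf v_j\mid H=h)$, $j\in\mathcal J_h$. The respondents who stated $\mathbf u_h$ give a likelihood proportional to

$$L_h(\mathbf p^h)=\prod_s\Big(\sum_{j\in\mathcal J_s}p_{j|h}\Big)^{n_{(h,s)}}.$$

Refusals contribute the factor one, so this agrees with Eq. (7) of AE. Approximate maximum likelihood estimators $\widetilde{\mathbf p}^h$ are defined as in (2).

**Theorem 2** *Let $\mathrm P(H=h)>0$. If $\mathbf u_h$ satisfies (S), then every approximate maximum likelihood estimator of $\mathbf p^h$ is strongly consistent. The converse holds if $p_{j|h}>0$ for all $j\in\mathcal J_h$.*

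*Remark 2* Let $\widehat w_h$ be the proportion of respondents who stated $\mathbf u_h$. AE estimate $w_{h|j}$ by

$$\widetilde w_{h|j}=\frac{\widetilde p_{j|h}\,\widehat w_h}{\sum_g\widetilde p_{j|g}\,\widehat w_g},$$

where the terms for intervals that are unobserved or do not contain $\mathbf v_j$ are zero. Suppose that $\mathbf q^0\in A$ and that case (ii) of Proposition 1 holds. By Theorem 2, the numerator tends almost surely to $w_{h|j}q_j^0$ and the denominator to $q_j^0>0$. Corollary 1 then shows that the complete two-step estimator of $\mathbf q$ is strongly consistent.

## 5 Examples

Let $k=4$ and $\mathbf q^0\in A$. A respondent with a value in $\mathbf v_1$ or $\mathbf v_3$ states either that cell or the whole range $(d_0,d_4]$, each with probability $1/2$. All other respondents state the whole range. Every grid point can therefore appear as an endpoint in the pilot stage. We use a 2-split design in which nobody declines Qu2.

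*Example 1* Suppose that the whole range is always split at $d_1$. The model of AE allows this, since positivity of the split probabilities appears there only as a sufficient condition for type 2 answers to occur. The four possible answers have probabilities

$$q_1/2,\qquad q_3/2,\qquad q_1/2,\qquad q_2+q_3/2+q_4.$$

The first three are of type 2, so $\gamma_2>0$. However, $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac14,\frac38,\frac14,\frac18)$ give the same distribution of the data, and no estimator is consistent at both. Hence Theorem 1 of AE fails as literally stated. The same is true of their Theorem 2, because the whole range violates (S) although it can lead to an answer of type 2.

*Example 2* Suppose instead that the split point is uniform on $\{d_1,d_2,d_3\}$. Then (S) holds, and our Theorem 1 gives strong consistency. Yet no answer ever ends in $\mathbf v_2$, although $q_2^0>0$. Thus Eq. (17) of AE fails, and their argument does not cover this design.

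## 6 Concluding comments

For identifiable models, we obtained strong consistency from the single chain of inequalities (4) below. The same chain handles estimated nuisance parameters and the conditional probabilities $p_{j|h}$. It also allows cells of zero mass, and it remains valid if $c$ is replaced by a sequence $c_n$ with $\log c_n=o(n)$.

The design of the survey matters only in the last step, where $\mathbf q$ is recovered from the distribution of the answers. For that step it is enough that every interior split point has some chance of being used in a question that is answered.

## Appendix

*Proof of Proposition 1* Let $P(\mathbf x)=0$ and fix $j$.

(i) Some answer $a=(h,s)$ with $\mathbf u_s=\mathbf v_j$ has $\beta_{hs}w_{h|j}>0$. Since $P_a(\mathbf x)=\beta_{hs}w_{h|j}x_j$, we get $x_j=0$.

(ii) Let $\mathbf u_h$ be an interval that can be stated. By (S), it has a partition of positive probability in which no piece contains $d_j$ in its interior. Each piece $\mathbf u_s$ of this partition has $\beta_{hs}>0$, so $\sum_{i\in\mathcal J_s}w_{h|i}x_i=0$ by (1). Adding over the pieces to the left of $d_j$ gives $\sum_{i\le j}w_{h|i}x_i=0$. Adding over $h$ gives $x_1+\dots+x_j=0$. As $j$ is arbitrary, $\mathbf x=0$. □

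*Proof of Theorem 1* (i) Put $\pi_a=P_a(\mathbf q^0)$ and $f_a=n_a/n$, and let $a$ range over the finitely many answers with $\pi_a>0$. With probability one, no other answer occurs and, by the strong law of large numbers, $f_a\to\pi_a$ for each $a$. Fix such an outcome, and put $r_a=P_a(\widetilde{\mathbf q})/\pi_a>0$.

From $L(\widetilde{\mathbf q})\ge cL(\mathbf q^0)$ and $\sum_a\pi_ar_a\le1$ we get, respectively,

$$\sum_af_a\log r_a\ge\frac{\log c}{n},\qquad\sum_af_ar_a\le\max_a\frac{f_a}{\pi_a}. \tag{3}$$

Since $\log r=2\log\sqrt r\le2(\sqrt r-1)$, it follows that

$$\sum_af_a(\sqrt{r_a}-1)^2\le\sum_af_a(r_a-1-\log r_a)\le\max_a\frac{f_a}{\pi_a}-1-\frac{\log c}{n}\longrightarrow0. \tag{4}$$

Because $f_a\to\pi_a>0$, each $r_a$ tends to one, that is, $P_a(\widetilde{\mathbf q})\to\pi_a$. These limits sum to one, so the remaining coordinates of $P(\widetilde{\mathbf q})$ tend to zero, and $P(\widetilde{\mathbf q})\to P(\mathbf q^0)$. If $P$ is injective, applying a linear left inverse gives $\widetilde{\mathbf q}\to\mathbf q^0$.

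(ii) Take $\mathbf x\ne0$ with $P(\mathbf x)=0$. Then $\sum_jx_j=0$, and after rescaling $\mathbf x$ we have $\mathbf q^0+\mathbf x\in A$. An approximate maximum likelihood estimator $\widetilde{\mathbf q}$ exists because $c<1$ and $L\le1$. If it is not strongly consistent, we are done. Otherwise, replace it by $\widetilde{\mathbf q}+\mathbf x$ whenever this vector lies in $A$. The likelihood is unchanged, so the new estimator satisfies (2), but it converges almost surely to $\mathbf q^0+\mathbf x$. □

*Proof of Corollary 1* Let $\bar P$ be the map (1) with the estimators inserted. Fix an outcome as in the proof of Theorem 1(i) on which these estimators also converge. Then $\bar P-P\to0$ uniformly on $\bar A$, and in particular $\bar\pi_a=\bar P_a(\mathbf q^0)\to\pi_a>0$. For large $n$, put $r_a=\bar P_a(\widetilde{\mathbf q})/\bar\pi_a>0$. The first inequality in (3) holds as before, and the second becomes

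$$\sum_af_ar_a\le\Big(\max_a\frac{f_a}{\bar\pi_a}\Big)\sum_a\bar P_a(\widetilde{\mathbf q})\le1+o(1).$$

As in (4), $r_a\to1$. Hence $P_a(\widetilde{\mathbf q})=r_a\bar\pi_a+o(1)\to\pi_a$, and we conclude as before. □

*Proof of Theorem 2* The respondents with $H=h$ follow model (1) on the cells of $\mathbf u_h$, with parameter $\mathbf p^h$ and with $\mathbf u_h$ stated at Qu1 with probability one. Almost surely, their number tends to infinity and the relative frequencies of their answers converge to the probabilities in this model. Under (S) the model is identifiable by Proposition 1(ii), so the proof of Theorem 1(i) applies.

If (S) fails at $d_j$, every piece of positive probability contains both or neither of $\mathbf v_j$ and $\mathbf v_{j+1}$. Moving mass between these two cells leaves the distribution of the answers unchanged. When all $p_{j|h}$ are positive, the proof of Theorem 1(ii) therefore gives an estimator that is not strongly consistent. □
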